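# Sample bounds for budget-constrained Sample Average Approximation from the expected cost alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a budget constraint, Sample Average Approximation (SAA) has sample bounds logarithmic in the dimension $p$ for special scenario costs. Such bounds are false for general convex costs. We show that in the convex case the matter is decided by the expected cost. If the expected cost is smooth, then $O(\delta^{-2}\log p)$ samples give accuracy $\delta$, even when every scenario cost is nonsmooth. This rate is optimal and needs no regularization or strong convexity. We also characterize the worst-case sample size among programs with approximately a given expected cost. Up to factors polynomial in $\log p$ and the inverse tolerances, it is the number of equal lots into which the budget must be divided so that random rounding keeps near-optimal decisions near-optimal.

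**Keywords:** Sample average approximation; Sample bounds; Budget constraints; Randomized rounding

## 1. Introduction

We study the stochastic program
$$F^*=\min_{x\in\mathcal X}\{F(x):=\mathbb E_\xi f(x,\xi)\},\tag{1}$$
where $\mathcal X\subset\mathbb R^p$ is deterministic and $p\ge2$. We call $f(\cdot,\xi)$ a *scenario cost* and $F$ the *expected cost*. Given independent copies $\xi_1,\dots,\xi_n$ of $\xi$, SAA returns a solution $\hat x_n$ of
$$\min_{x\in\mathcal X}\Big\{F_n(x):=\frac1n\sum_{i=1}^nf(x,\xi_i)\Big\}.\tag{2}$$
Our main interest is in convex scenario costs under a budget constraint $\|x\|_1\le\lambda$.

### 1.1. Sample bounds

A sample bound is a condition on $n$ that guarantees
$$\mathbb P\big(F(\hat x_n)-F^*\le\delta\text{ for every solution }\hat x_n\text{ of (2)}\big)\ge1-\alpha.\tag{3}$$
The classical bounds are linear in $p$ [12, 21]. Bugg and Aswani [5] proposed that budget constraints explain why far fewer samples suffice in practice. They obtained a logarithmic dependence on $p$ for single-index costs $g(\xi^{\mathsf T}x)$ and for costs that are Lipschitz in the Euclidean norm.

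The budget cannot be the whole explanation. Feldman [9] constructed convex costs on the $\ell_1$ ball, Lipschitz in the $\ell_1$ norm, for which SAA needs $\Omega(p)$ samples at constant accuracy. Mirror descent solves the same programs with $O(\log p)$ samples [17]. This leaves the question of which convex budget-constrained programs are easy for SAA.

### 1.2. Contributions and outline

We answer this question in terms of $F$. The scenario costs are only assumed to be convex and $L$-Lipschitz in the $\ell_1$ norm. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants, and a hypothesis $n\gtrsim y$ means $n\ge Cy$ for a sufficiently large absolute constant $C$.

**A smooth expected cost is enough.** Suppose that $\|\nabla F(x)-\nabla F(y)\|_\infty\le H\|x-y\|_1$ on the budget set. Theorem 4 shows that (3) holds when
$$n\gtrsim\Big(\frac{\lambda L}{\delta}\Big)^2\Big[\Big(1+\frac{\lambda H}{L}\Big)\log p+\log\frac1\alpha\Big].\tag{4}$$
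For bounded $\lambda H/L$, this is the rate of mirror descent. It applies to two-stage linear programs with a continuously distributed right-hand side, whatever the size of the second stage.

**The number of scenarios is the number of lots.** Round an allocation $x$ by dividing the budget into $K$ equal lots and assigning the lots independently, in proportion to $x$. Consider the least $K$ for which every near-optimal allocation remains near-optimal on average. Theorem 3 shows that, at fixed tolerances, $O(K\log^2p)$ samples suffice for every convex program whose expected cost is close to $F$. It also shows that some such program needs $\Omega(K/\log p)$ samples. The tolerances defining $K$ differ by constant factors in the two statements.

Both results pass through the number of linear inequalities needed to describe the near-optimal set. Section 2 introduces this number, and Section 3 proves the upper bound, the lower bound and the characterization. Section 4 derives (4) and treats two-stage programs, nuclear norm constraints and nonconvex feasible sets. Section 5 shows that (4) is sharp.

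### 1.3. Comparison to other sample bounds

The logarithmic bounds of [5] restrict every scenario cost, although they allow nonconvex ones. The entropy-free bounds of Liu and Tong [14] use strong convexity or an added regularizer. Shapiro, Homem-de-Mello and Kim [22] treat piecewise linear programs with a sharp optimum. In fixed dimension, it is classical that convex scenario costs and a smooth mean suffice for asymptotic theory [11]. Our concern is the dependence on dimension at finite sample sizes.

The closest upper bound is due to Carmon, Livni and Yehudayoff [7]. For general convex Lipschitz costs, it has order $(p/\delta)\log(1/\delta)$ plus the sample size for linear costs. Theorem 1 recovers this bound and replaces its dimension term by a quantity determined by $F$. We use their idea of subtracting a stochastic tangent at the optimum to make the costs nonnegative. The analysis of SAA through sampled subgradients goes back at least to Swamy and Shmoys [23].

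Our lower bounds build on Feldman's random maxima of affine functions [9]. Burla and Livni [6] showed that failure can persist when the SAA solution is unique. Those papers construct particular hard objectives, whereas Theorem 2 starts from an arbitrary objective.

The rounding is Maurey's empirical method [18], which González, Guzmán and Paquette [10] applied to smooth functions in $\ell_1$ geometry. Other borrowed techniques are credited where they are used.

## 2. Facet numbers

Rescaling $x$ and $f$ reduces the problem to $\lambda=L=1$. It replaces $\delta$ by $\delta/(\lambda L)$ and $H$ by $\lambda H/L$. For now we allow any norm $\|\cdot\|$ on $\mathbb R^p$, with dual norm $\|\cdot\|_*$.

**Assumption.** The set $\mathcal X$ is a nonempty closed convex subset of the unit ball. Each $f(\cdot,\xi):\mathbb R^p\to\mathbb R$ is convex and $1$-Lipschitz, and each $f(x,\cdot)$ is integrable.

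Let $\epsilon_i$ be independent Rademacher signs. Fix $\kappa\ge1$ such that
$$\mathbb E\Big\|\sum_{i=1}^n\epsilon_iw_i\Big\|_*\le\sqrt{\kappa n}\qquad\text{for all }n\text{ and all }\|w_i\|_*\le1.$$
For the $\ell_1$ norm we may take $\kappa=2\log 2p$. We also use the fact that, for $\rho\le1$, every subset of the unit ball contains a $\rho$-net with at most $(3/\rho)^p$ points. The standard concentration inequalities used below are in [3].

Write $\mathcal X_t=\{x\in\mathcal X:F(x)\le F^*+t\}$. For $0<s<t$, the *facet number* $N(s,t)$ is the least $N\ge1$ for which an intersection $P$ of $N$ closed halfspaces satisfies
$$\mathcal X_s\subseteq P\cap\mathcal X\subseteq\mathcal X_t.\tag{5}$$
It depends only on $F$ and $\mathcal X$. If $|F'-F|\le\eta<s/2$ on $\mathcal X$, the same polyhedron shows that
$$N_{F'}(s-2\eta,t+2\eta)\le N_F(s,t).\tag{6}$$

We first turn these halfspaces into cuts that are valid in every scenario.

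**Proposition 1.** *Suppose the assumption holds. Let $Z\subseteq\mathcal X$ be nonempty, closed and convex, and let $z$ minimize $F$ over $Z$. There is a measurable $g$ with $\|g(\xi)\|_*\le1$ such that*
$$\ell(x,\xi)=f(z,\xi)+\langle g(\xi),x-z\rangle$$
*satisfies $\ell\le f$ everywhere and $\mathbb E\ell(x,\xi)\ge F(z)$ on $Z$.*

*Consequently, $\mathcal X\setminus\mathcal X_t$ is covered by at most $N(s,t)$ sets $Z_j\subseteq\mathcal X$ whose cuts satisfy $\mathbb E\ell_j(x,\xi)\ge F^*+s$ on $Z_j$.*

**Proof.** By optimality, some $G\in\partial F(z)$ satisfies $\langle G,x-z\rangle\ge0$ on $Z$. For a finite convex integrand, every subgradient of the expectation is the expectation of a measurable selection of subgradients [20]. Choose $g(\xi)\in\partial f(z,\xi)$ with mean $G$.

For the last statement, let $Z_j$ be the closure of the part of $\mathcal X$ outside the $j$th halfspace in (5), omitting empty sets. This set is convex, and $F\ge F^*+s$ on it. □

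The positive part of a cut is a single-index model, so the Rademacher method of [5] applies to it. We need a lower-tail bound whose exponent is linear in the mean.

**Proposition 2.** *Let $u(x,\xi)=b(\xi)+\langle w(\xi),x\rangle$, with $|b|\le5$ and $\|w\|_*\le3$. Suppose that $\mathbb Eu(x,\xi)\ge s>0$ on a subset $Z$ of the unit ball. If $n\ge256^2\kappa/s^2$, then with probability at least $1-e^{-ns/1000}$,*
$$\frac1n\sum_{i=1}^nu(x,\xi_i)_+>\frac s2\qquad\text{for all }x\in Z.$$

**Proof.** Write $\mathbb E_n$ for the sample average. Symmetrization and the contraction principle [13] give
$$\mathbb E\sup_{x\in Z}\big|(\mathbb E-\mathbb E_n)u(x,\cdot)_+\big|\le\frac{4(5+3\sqrt\kappa)}{\sqrt n}\le32\sqrt{\frac\kappa n}\le\frac s8.$$
Put $\phi_x=s\,u(x,\cdot)_+/\mathbb Eu(x,\cdot)_+$. The scaling factor is at most one. Hence $\phi_x$ takes values in $[0,8]$, has mean $s$, and has variance at most $8s$. Also, $Y=\sup_{x\in Z}(s-\mathbb E_n\phi_x)$ has mean at most $s/8$.

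For functions with values in $[0,M]$ and variances at most $v$, Bousquet's inequality [4] implies
$$Y\le2\mathbb EY+\sqrt{2v\tau/n}+2M\tau/n$$
with probability at least $1-e^{-\tau}$. With $M=8$, $v=8s$ and $\tau=ns/1000$, the right side is less than $s/2$. Since $u(x,\cdot)_+\ge\phi_x$, the claim follows. □

## 3. New sample bounds

### 3.1. Upper bound

**Theorem 1.** *Suppose the assumption holds and $0<s<\delta\le1$. If*
$$n\gtrsim\frac{\log N(s,\delta)}{s}+\frac{\kappa+\log(1/\alpha)}{s^2},\tag{7}$$
*then with probability at least $1-\alpha$, every $s/4$-optimal solution of (2) is $\delta$-optimal for (1). In particular, (3) holds.*

**Proof.** Apply Proposition 1 with $Z=\mathcal X$. This gives a minimizer $x^*$ and subgradients $g_0(\xi)$ at $x^*$ with $\langle\mathbb Eg_0,x-x^*\rangle\ge0$ on $\mathcal X$. Define
$$\psi(x,\xi)=f(x,\xi)-f(x^*,\xi)-\langle g_0(\xi)-\mathbb Eg_0,\,x-x^*\rangle.$$
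The subgradient inequality shows that $\psi\ge0$ on $\mathcal X$.

Take the sets $Z_j$ and cuts $\ell_j$ of Proposition 1 with $t=\delta$. Define $u_j$ by replacing the term $f(x,\xi)$ in $\psi$ by $\ell_j(x,\xi)$. Then $\psi\ge(u_j)_+$ on $\mathcal X$, and $\mathbb Eu_j\ge s$ on $Z_j$. The slope of $u_j$ has dual norm at most $3$, and $|u_j(0,\xi)|\le2+1+2=5$. By Proposition 2, condition (7) and a union bound, with probability at least $1-\alpha/2$,
$$\mathbb E_n\psi(x,\cdot)>s/2\qquad\text{for all }x\in\mathcal X\setminus\mathcal X_\delta.\tag{8}$$

Next let $W=\|\mathbb E_ng_0-\mathbb Eg_0\|_*$. Symmetrization gives $\mathbb EW\le2\sqrt{\kappa/n}$. Changing one sample changes $W$ by at most $2/n$. By McDiarmid's inequality and (7), $W\le s/8$ with probability at least $1-\alpha/2$.

On both events, an $s/4$-optimal solution $x$ of (2) satisfies
$$\mathbb E_n\psi(x,\cdot)\le F_n(x)-F_n(x^*)+2W\le s/2.$$
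By (8), it belongs to $\mathcal X_\delta$. □

Tangents to $F$ on a $\delta/4$-net show that $N(\delta/2,\delta)\le(12/\delta)^p$, which gives the bound of [7]. The gain in Theorem 1 is that a whole convex region of bad decisions costs only one term in the union bound.

### 3.2. Lower bound

The facet number cannot be removed from (7) by any bound that tolerates small perturbations of $F$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal X$ be as in the assumption, and let $F:\mathbb R^p\to\mathbb R$ be convex and $1$-Lipschitz. Let $\delta>0$ and $0<\eta\le1$, and suppose*
$$1\le n\le c\,\frac{\log N(\eta/4,\delta+3\eta)}{\log(2p/\eta)}.\tag{9}$$
*Then there is a program on $\mathcal X$ that satisfies the assumption, has finitely many piecewise linear scenario costs, and has both of these properties:*

1. *Its expected cost $F'$ satisfies $|F'-F|\le\eta$ on $\mathcal X$.*
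2. *For every sample of size $n$, the SAA solution is unique and satisfies $F'(\hat x_n)>\min_{\mathcal X}F'+\delta$.*

**Proof.** We may assume $F^*=0$. Put
$$t=\delta+3\eta,\qquad N=N(\eta/4,t),\qquad\rho=\eta/8,\qquad d=p\log(24/\eta).$$
By (9), $N\ge(2p/\eta)^{1/c}$. Take a $\rho$-net $Y\subseteq\mathcal X$ with $|Y|\le e^d$, and a supporting affine function $\ell_y$ of $F$ at each $y\in Y$. Let $Z=\{z\in Y:F(z)>t-\rho\}$. Say that $y$ *removes* $z$ if $\ell_y(z)>\eta/2$. Every $z\in Z$ removes itself.

Suppose a subset of $Y$ removes all of $Z$. The corresponding halfspaces $\{\ell_y\le\eta/4\}$ contain $\mathcal X_{\eta/4}$. By Lipschitz continuity, they exclude every $x\in\mathcal X$ with $F(x)>t$. Thus $N\le|Z|\le e^d$, and no $N-1$ points remove all of $Z$.

*Step 1: many bad points, few of which are removed by any one cut.* Let $\theta=d/(N-1)$. For every distribution on $Y$, some $z\in Z$ is removed with probability at most $\theta$. Otherwise, $N-1$ independent draws would leave fewer than $|Z|e^{-d}\le1$ points of $Z$ in expectation, which is impossible.

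We now use iterative reweighting, as in Clarkson's work on nested polytopes [8]. Give each $y\in Y$ weight one. Select a point $z\in Z$ that is removed by at most a $\theta$ fraction of the weight, and double the weight of each $y$ that removes it. Do this $M=\lfloor1/\theta\rfloor$ times.

The final total weight is at most $e^d(1+\theta)^M\le e^{d+1}$. Hence each $y$ removes at most $(d+1)/\log2\le2d$ selected points, counted with multiplicity. In particular, no point is selected more than $2d$ times. For small $c$, there are therefore at least $N/(8d^2)$ distinct selected points.

*Step 2: the scenarios.* Let $\xi$ be uniform on $\{1,\dots,m\}$, where $m=\lceil32dn/\eta\rceil$. Since $n\le d$, both $\log m$ and $\log(8d^2)$ are $O(\log(2p/\eta))$. For small $c$, (9) gives $m^n\le N/(8d^2)$. We can thus assign distinct selected points $z_S$ to the multisets $S$ of $n$ scenarios. Step 3 will specify the assignment. Define
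$$f_0(x,\xi)=\max\Big(\{\eta/2\}\cup\{\ell_y(x):y\text{ removes no }z_S\text{ with }\xi\in S\}\Big).$$
If $\xi\in S$, then $f_0(\cdot,\xi)$ attains its minimum $\eta/2$ at $z_S$.

On $\mathcal X$ we have $0\le f_0\le F+\eta/2$ and $F\le2$. Given $x\in\mathcal X$, choose $y\in Y$ within distance $\rho$, so that $\ell_y(x)\ge F(x)-2\rho$. This cut is absent from at most $2dn$ of the $m$ scenario costs. Consequently
$$F(x)-2\rho-\frac{4dn}{m}\le\mathbb Ef_0(x,\xi)\le F(x)+\frac\eta2,$$
and $|\mathbb Ef_0-F|\le\eta/2$ on $\mathcal X$.

*Step 3: uniqueness.* The numbers $\sigma(S)=\frac1n\sum_{\xi\in S}(n+1)^\xi$ are distinct, by uniqueness of expansions in base $n+1$. List the multisets as $S_1,\dots,S_R$ so that $\sigma_j=\sigma(S_j)$ increases. Take $R$ distinct selected points and a vector $w$ whose inner products with them are distinct. List them as $z_1,\dots,z_R$ so that $v_j=\langle w,z_j\rangle$ increases, and assign $z_{S_j}=z_j$.

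Set $b_1=0$ and $b_{j+1}=b_j+\frac12(\sigma_j+\sigma_{j+1})(v_{j+1}-v_j)$. Then $b_i>b_j+\sigma_j(v_i-v_j)$ for all $i\ne j$. For sufficiently small $\mu>0$, the convex function
$$\Psi(x)=\max_j\big\{b_j+\sigma_j(\langle w,x\rangle-v_j)+\mu\|x-z_j\|_1\big\}$$
therefore satisfies $\Psi(z_j)=b_j$ for every $j$.

Put $h(x,\xi)=\Psi(x)-(n+1)^\xi\langle w,x\rangle$. Its average over $S_j$ is at least $b_j-\sigma_jv_j+\mu\|x-z_j\|_1$, with equality at $z_j$. Hence $z_j$ is the unique minimizer of that average.

Multiply $h$ by a positive constant to make it $1$-Lipschitz, and let $f=(1-\gamma)f_0+\gamma h$. For small $\gamma>0$, property 1 holds. For the sample $S$, the unique SAA solution is $z_S$, and its gap exceeds $t-\rho-2\eta>\delta$. □

### 3.3. Budget constraints

From now on, except in Section 4.3, the norm is $\ell_1$. A *budget set* $B$ is the unit $\ell_1$ ball, its nonnegative part, or the unit simplex. Let $A$ be its set of vertices, so that $|A|\le2p$. We assume $\mathcal X\subseteq B$.

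For $0<s<t$, the *lot number* $K(s,t)$ is the least positive integer $k$ such that
$$\mathbb EF\Big(\frac{a_1+\dots+a_k}{k}\Big)\le F^*+t\tag{10}$$
whenever $a_1,\dots,a_k$ are i.i.d. on $A$ with mean in $\mathcal X_s$. It is finite because the average lies within expected distance $\sqrt{p/k}$ of its mean. For the two nonnegative budget sets, the mean $x$ determines the distribution: each lot goes to activity $i$ with probability $x_i$.

The next result shows that lots and facets measure the same thing. Its proof conditions on some draws to make later draws nearly independent [16, 19], and then uses Marton's transportation argument [15]. Austin [1] combines these techniques to decompose measures into near-products.

**Proposition 3.** *Let $F:\mathbb R^p\to\mathbb R$ be convex and $1$-Lipschitz, let $\mathcal X\subseteq B$ be nonempty, closed and convex, and let $0<s<t\le1$. Then*
$$\log N(s/4,2t)\lesssim\frac{K(s,t)\log^2p}{t^2}+\log\frac ps.\tag{11}$$
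*If $\mathcal X=B$, then also*
$$K(s/2,2t)\le\Big\lceil\frac8{s^2}\log\frac{2N(s,t)}t\Big\rceil.\tag{12}$$

**Proof.** Put
$$k=K(s,t),\qquad J=\Big\lceil\frac{16\log2p}{t^2}\Big\rceil,\qquad\theta=\frac s8(2p)^{-Jk}.$$
Let $Z=\mathcal X\setminus\mathcal X_{2t}$, which we may assume is nonempty. We claim that for every nonempty finite $Y\subseteq Z$, some supporting affine function of $F$ exceeds $F^*+s/2$ on at least a $\theta$ fraction of $Y$.

For each $x\in Y$, fix a distribution $\pi_x$ on $A$ with mean $x$. Draw $x$ uniformly from $Y$, and then draw $a_1,a_2,\dots$ independently from $\pi_x$. Let $h_r$ be the conditional Shannon entropy of $a_{r+1}$ given $a_1,\dots,a_r$. By exchangeability, $h_r$ is nonincreasing, and it lies in $[0,\log2p]$. Hence some $r\in\{0,k,\dots,(J-1)k\}$ satisfies $h_r-h_{r+k}\le t^2/16$.

Write $U=(a_1,\dots,a_r)$ and $V=(a_{r+1},\dots,a_{r+k})$. Given $U=u$, let $Q_u$ be the law of $V$. Its coordinates have a common law $\pi^u$, with mean $x^u=\mathbb E[x\mid U=u]\in\mathcal X$. Let $P_u=(\pi^u)^{\otimes k}$. The chain rule gives
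$$\mathbb E\,\mathrm{KL}(Q_U\|P_U)=kh_r-\sum_{i=0}^{k-1}h_{r+i}\le\frac{kt^2}{16}.$$
By Markov's inequality and a count of the values of $U$, some $u$ satisfies
$$\mathrm{KL}(Q_u\|P_u)\le kt^2/8,\qquad\mathbb P(U=u)\ge\tfrac12(2p)^{-r}.\tag{13}$$

The function $\Phi(v)=F(\frac1k\sum_iv_i)$ changes by at most $2/k$ when one argument changes. Under the product measure $P_u$, the logarithm of its centered moment generating function at $\gamma$ is thus at most $\gamma^2/(2k)$. The variational formula for relative entropy gives
$$\mathbb E_{Q_u}\Phi-\mathbb E_{P_u}\Phi\le\sqrt{2\,\mathrm{KL}(Q_u\|P_u)/k}\le t/2.$$
Jensen's inequality, applied conditionally on $x$ and $U$, gives $\mathbb E_{Q_u}\Phi\ge F^*+2t$. Therefore $\mathbb E_{P_u}\Phi>F^*+t$. By (10), this forces $F(x^u)>F^*+s$.

Let $\ell$ support $F$ at $x^u$. Then $\mathbb E[\ell(x)\mid U=u]>F^*+s$, while $\ell\le F^*+2$ on $\mathcal X$. Hence
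$$\mathbb P\big(\ell(x)>F^*+s/2\mid U=u\big)\ge s/4.$$
Together with (13), this proves the claim.

Start with an $s/4$-net of $Z$. Apply the claim repeatedly, each time deleting the points where $\ell>F^*+s/2$. No point remains after at most $1+\theta^{-1}p\log(12/s)$ steps. The halfspaces $\{\ell\le F^*+s/4\}$ contain $\mathcal X_{s/4}$ and, by Lipschitz continuity, exclude all of $Z$. This proves (11).

For (12), apply Proposition 1 to the deterministic cost $F$. It gives at most $N(s,t)$ affine $1$-Lipschitz minorants of $F$ whose maximum is at least $F^*+s$ on $B\setminus\mathcal X_t$. Let $y$ be the average of $k$ i.i.d. vertices with mean $x\in\mathcal X_{s/2}$, where $k$ is now the right side of (12). Each minorant is at most $F^*+s/2$ at $x$. Hoeffding's inequality gives
$$\mathbb P(y\notin\mathcal X_t)\le N(s,t)e^{-ks^2/8}\le t/2.$$
Since $F\le F^*+2$ on $B$, we obtain $\mathbb EF(y)\le F^*+2t$. □

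Consider all programs on $B$ that satisfy the assumption and whose expected cost is within $\eta$ of $F$ on $B$. Let $n_F(\eta,\delta)$ be the least $n_0\ge1$ such that each of them satisfies (3), with $\alpha=1/4$, for every $n\ge n_0$.

**Theorem 3.** *Let $\mathcal X=B$, and let $F:\mathbb R^p\to\mathbb R$ be convex and $1$-Lipschitz. For $0<\delta\le1/4$ and $0<\eta\le\delta/50$,*
$$\frac{\eta^2\,K(\eta/8,4\delta)}{\log(p/\eta)}\ \lesssim\ n_F(\eta,\delta)\ \lesssim\ \frac{K(12\eta,\delta/4)\log^2p}{\eta\delta^2}+\frac{\log p}{\eta^2}.$$

**Proof.** If $|F'-F|\le\eta$ on $B$, then (6) gives $N_{F'}(\eta,\delta)\le N_F(3\eta,\delta/2)$. Bound the latter by (11), and apply Theorem 1 with $s=\eta$. This proves the upper bound.

Since $\delta+3\eta\le2\delta$, Theorem 2 gives
$$\log N(\eta/4,2\delta)\lesssim n_F(\eta,\delta)\log(p/\eta).$$
Substituting this in (12), with $s=\eta/4$ and $t=2\delta$, proves the lower bound. □

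For a sequence of objectives in growing dimension, the following statements are therefore equivalent:

- For every $\delta>0$, there is an $\eta>0$ such that $n_F(\eta,\delta)$ is polylogarithmic in $p$.
- For every $t>0$, there is an $s\in(0,t)$ such that $K(s,t)$ is polylogarithmic in $p$.

The lower bound is a worst case over programs whose expected cost is near $F$. A particular program can be easier because of the structure of its scenarios. We have not optimized the powers of $\eta$, $\delta$ and $\log p$ in Theorem 3.

## 4. Bounds for problems

### 4.1. Explicit bounds

For a smooth expected cost, we can construct the facets directly and avoid the losses in (11). It is enough that $F$ be close to a smooth convex function, so discrete distributions are allowed.

**Theorem 4.** *Suppose the assumption holds, $\mathcal X\subseteq B$, and $0<\delta\le1$. Suppose that $|F-G|\le\delta/8$ on $\mathcal X$, where $G$ is convex and differentiable on $B$ and, for some $H>0$ and $0<\nu\le1$,*
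$$\|\nabla G(x)-\nabla G(y)\|_\infty\le H\|x-y\|_1^\nu\qquad(x,y\in B).\tag{14}$$
*Then (3) holds when*
$$n\gtrsim\frac1\delta\Big(\frac{16H}\delta\Big)^{1/\nu}\log p+\frac{\log(p/\alpha)}{\delta^2}.\tag{15}$$
*In particular, $G=F$ and $\nu=1$ give (4).*

**Proof.** Let $k=\lceil(16H/\delta)^{1/\nu}\rceil$ and fix $x\in B$. Let $y$ be the average of i.i.d. vertices $a_1,\dots,a_k$ with mean $x$. Form $y'$ by replacing $a_1$ with an independent copy. By symmetry, and because $y'$ is independent of $a_1$,
$$\mathbb E\langle\nabla G(y),y-x\rangle=\mathbb E\langle\nabla G(y)-\nabla G(y'),a_1-x\rangle\le2H(2/k)^\nu\le4Hk^{-\nu}.\tag{16}$$
Write $T_y(x)=G(y)+\langle\nabla G(y),x-y\rangle$. Since $\mathbb EG(y)\ge G(x)$, some realization of $y$ satisfies $T_y(x)\ge G(x)-\delta/4$.

There are at most $(2p)^k$ averages of $k$ vertices. Take the halfspace $\{T_y\le F^*+\delta/2\}$ for each of them. These halfspaces contain $\mathcal X_{\delta/4}$, because $T_y\le G$ on $B$. If $x\in\mathcal X$ and $F(x)>F^*+\delta$, then some $T_y(x)$ exceeds $F^*+5\delta/8$. Thus $N(\delta/4,\delta)\le(2p)^k$, and Theorem 1 applies. □

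The theorem extends to a polytope with $M$ vertices, with $\log M$ in place of $\log p$. One writes the polytope as a linear image of the simplex and measures the constants in those coordinates.

### 4.2. Explicit bounds for two-stage programs

In this subsection we restore $\lambda$ and $L$. Let $\xi=(h,\omega)$ and
$$f(x,\xi)=c^{\mathsf T}x+Q(h-Tx,\omega),\qquad Q(z,\omega)=\min\{q^{\mathsf T}y:Wy=z,\ y\ge0\},$$
where $\omega=(c,T,W,q)$ has an arbitrary distribution. Suppose that $Q$ is finite everywhere and $f$ is integrable. Suppose also that $f(\cdot,\xi)$ is $L$-Lipschitz in the $\ell_1$ norm for every right-hand side $h$. Let $\mathcal X\subseteq\lambda B$ be nonempty, closed and convex.

**Corollary 1.** *Suppose that, conditionally on $\omega$, the total variation distance between $h$ and $h+tTe_i$ is at most $V|t|$, for all $i$ and $t$. For $0<\delta\le\lambda L$, (3) holds when*
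$$n\gtrsim\Big(\frac{\lambda L}\delta\Big)^2\Big[(1+\lambda V)\log p+\log\frac1\alpha\Big].$$

**Proof.** Given $\omega$, the right partial derivative of $f$ in coordinate $i$ is a function of $h-Tx$ with values in $[-L,L]$. The conditional laws of $h-Tx$ and $h-Tx'$ are within total variation distance $V\|x-x'\|_1$. By dominated convergence, every right partial derivative of $F$ is $2LV$-Lipschitz. Thus $F$ is continuously differentiable, and (4) applies with $H=2LV$. □

For example, if $h$ is conditionally Gaussian with covariance at least $\sigma^2I$, and the columns of $T$ have Euclidean norm at most one, we may take $V=1/\sigma$. The dimension in the classical bound is then replaced by $(1+\lambda/\sigma)\log p$. The gain is largest when the budget is scarce relative to the noise. The numbers of second-stage variables and constraints do not appear.

### 4.3. Explicit bounds for matrix optimization

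Now let the decision be a $p\times q$ matrix. Use the nuclear norm, whose dual is the spectral norm.

**Corollary 2.** *Suppose the assumption holds, $F$ is differentiable, and $\nabla F$ is $H$-Lipschitz on the unit ball in these norms. For $0<\delta\le1$, (3) holds when*
$$n\gtrsim\frac{(1+H)(p+q)\log(2/\delta)+\log(1/\alpha)}{\delta^2}.$$

**Proof.** The matrix Rademacher inequality [24, Theorem 4.1.1] gives $\kappa=2\log(p+q)$. The rank-one matrices of unit norm have a $\delta/8$-net $A$ with at most $(48/\delta)^{p+q}$ elements. Every point of the unit ball is within $\delta/8$ of the convex hull of $A$.

Apply (16) on this hull with $G=F$ and $k=\lceil16H/\delta\rceil$. Both $F$ and its tangents are $1$-Lipschitz. The tangents at averages of $k$ elements of $A$ therefore approximate $F$ from below within $\delta/2$ on the whole ball. Hence $N(\delta/2,\delta)\le|A|^k$, and Theorem 1 applies. □

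This replaces $pq$ by $p+q$. A logarithmic bound, which [5] proves for single-index costs, is impossible in this generality. The first column, or the first row, of the decision ranges over a Euclidean unit ball. Feldman's smooth example [9] on that ball forces $\Omega(\max\{p,q\})$ samples at constant accuracy.

### 4.4. Alternative proof

A second argument gives uniform convergence on $B$, at the cost of a logarithmic factor in the accuracy. It allows integrality and other nonconvex constraints. We use differences across doubling sample sizes, as in multilevel simulation [2]. Convexity makes these differences nonnegative, so their means control their variances.

**Proposition 4.** *Suppose the scenario costs satisfy the assumption, $F$ is differentiable on $\mathbb R^p$, and (14) holds with $G=F$ and $\nu=1$. For any nonempty closed $\mathcal X\subseteq B$ and $0<\delta\le1$, (3) holds when*
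$$n\gtrsim\frac{1+H}{\delta^2}\log^2\Big(2+\frac H\delta\Big)\log\frac p\alpha.$$

**Proof.** Subtract $f(x_0,\xi)$ for a fixed $x_0\in B$, so that $|f|\le2$ on $B$. Let $m$ be the least power of two that is at least $\max\{1,16H/\delta\}$.

Fix $x\in B$ and draw i.i.d. vertices $a_i$ with mean $x$. Write $\mathbb E_a$ for expectation over these draws. Let $y_k$ be the average of the first $k$ draws and $\tilde y_k$ the average of the next $k$. Then
$$f(x,\xi)=\mathbb E_af(a_1,\xi)-\sum_{k=1,2,4,\dots,m/2}\mathbb E_aD_k-R(x,\xi),\tag{17}$$
where
$$D_k=\tfrac12f(y_k,\xi)+\tfrac12f(\tilde y_k,\xi)-f(y_{2k},\xi)\in[0,1],\qquad R=\mathbb E_af(y_m,\xi)-f(x,\xi).$$
By convexity and (16), $\mathbb E_a\mathbb E_\xi D_k\le\mathbb E_aF(y_k)-F(x)\le4H/k$.

Choose measurable subgradients $g(y,\xi)$ at the finitely many averages $y$ of $m$ vertices. Their means are $\nabla F(y)$. Form $y_m'$ by replacing $a_1$ with an independent copy $a_1'$. Convexity and symmetry give
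$$0\le R\le\mathbb E_a\langle g(y_m,\xi),y_m-x\rangle=\mathbb E_aD',\qquad D'=\tfrac12\langle g(y_m,\xi)-g(y_m',\xi),a_1-a_1'\rangle.$$
Monotonicity of subgradients gives $0\le D'\le2$, and (14) gives $\mathbb E_\xi D'\le2H/m$.

For a variable in $[0,b]$ with mean $\mu$, Bernstein's inequality bounds the deviation of its sample average by $\sqrt{2b\mu u/n}+bu/n$, with probability at least $1-2e^{-u}$. Put $\tau=\log(20p/\alpha)$. Apply this inequality to $f(a_1,\cdot)+2$, $D_k$ and $D'$ for every tuple of vertices, using $u=j\tau$ for a variable indexed by $j$ vertices. The total failure probability is at most $4\sum_{j\ge1}(\alpha/10)^j<\alpha$.

The resulting event does not depend on $x$. On it, Jensen's inequality gives
$$\mathbb E_a|(\mathbb E_n-\mathbb E_\xi)D_k|\le4\sqrt{H\tau/n}+2k\tau/n.$$
Also, both $\mathbb E_nR$ and $\mathbb E_\xi R$ lie between $0$ and $4H/m+O(m\tau/n)$. Substituting in (17),
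$$\sup_{x\in B}|F_n(x)-F(x)|\le\frac\delta4+O\Big((1+\sqrt H\log m)\sqrt{\frac\tau n}+\frac{m\tau}n\Big).$$
This is at most $\delta/2$ under the stated condition, which proves (3). □

## 5. A worst-case example

The term $\delta^{-2}\log p$ in (15) is the familiar cost of selecting the best of $p$ alternatives, and is already needed for linear objectives. We finish by showing that the first term is also necessary, up to a constant depending on $\nu$.

**Proposition 5.** *Let $\mathcal X$ be the unit $\ell_1$ ball or its nonnegative part. Let $0<\nu\le1$ and $0<\delta\le1/16$. Suppose that*
$$k=\Big\lfloor\frac12\Big(\frac H{16\delta}\Big)^{1/\nu}\Big\rfloor\ge1,\qquad p\ge256k^2.$$
*There is a program satisfying the assumption, and (14) with $G=F$, for which (3) fails with $\alpha=1/2$ whenever $n\le k\log p/(512\delta)$.*

**Proof.** Let $b=\lfloor p/k\rfloor$, so that $b\ge\max\{256,\sqrt p\}$. Greedily choose words in $\{1,\dots,b\}^k$ that pairwise agree in at most $k/2$ positions. Each word excludes at most $2^kb^{k/2}$ words. We obtain $M\ge(b/4)^{k/2}\ge2p^{k/8}$ of them.

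Use $k$ disjoint blocks of $b$ coordinates. Represent word $j$ by the vector $u_j$ that puts mass $1/k$ on the indicated coordinate of each block. For $J\subseteq\{1,\dots,M\}$, define
$$\phi_J(x)=\max_{w\in[0,1]^p}\Big\{w^{\mathsf T}x-\max_{u\in\{0\}\cup\{u_j:\,j\in J\}}w^{\mathsf T}u-\frac{\|w\|_2^2}{4k}\Big\}.$$
This function is convex, nonnegative and $1$-Lipschitz. It vanishes at $0$ and at $u_j$ for $j\in J$. For $j\notin J$, the choice $w=ku_j$ gives $\phi_J(u_j)\ge1-\frac12-\frac14=\frac14$.

The maximand is $1/(2k)$-strongly concave in the Euclidean norm. Its maximizer is $\nabla\phi_J(x)$, and
$$\|\nabla\phi_J(x)-\nabla\phi_J(y)\|_\infty\le\min\{1,2k\|x-y\|_1\}\le(2k)^\nu\|x-y\|_1^\nu.$$

Call a scenario *active* with probability $16\delta$. An active scenario has cost $\phi_J$ for a uniformly random subset $J$, and any other scenario has cost zero. Then (14) holds because $16\delta(2k)^\nu\le H$. Moreover, $F^*=0$ and $F(u_j)\ge2\delta$ for every $j$.

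By Markov's inequality, with probability at least $3/4$ the number $r$ of active samples is at most $64\delta n\le(k/8)\log p$. Given such an $r$, the probability that no index belongs to all $r$ sampled subsets is $(1-2^{-r})^M\le e^{-2}$. If $j$ belongs to all of them, then $F_n(u_j)=0$. Thus, with probability at least $\frac34(1-e^{-2})>\frac12$, some SAA solution has gap at least $2\delta$. □

For fixed $H$, $\nu$ and $\alpha\le1/2$, small $\delta$ and sufficiently large $p$, the worst-case sample size is therefore $\Theta(\delta^{-1-1/\nu}\log p)$. Among these smoothness classes, SAA attains the rate of mirror descent exactly when the expected cost has a Lipschitz gradient.

## References

[1] T. Austin, Multi-variate correlation and mixtures of product measures, Kybernetika 56 (2020) 459–499.

[2] J. Blanchet, P. Glynn, Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization, in: Winter Simulation Conference, 2015.

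[3] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[4] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, C. R. Math. 334 (2002) 495–500.

[5] C. Bugg, A. Aswani, Logarithmic sample bounds for Sample Average Approximation with capacity- or budget-constraints, Oper. Res. Lett. 49 (2021) 231–238.

[6] T. Burla, R. Livni, All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension, 2026, arXiv:2602.08350.

[7] D. Carmon, R. Livni, A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, 2023, arXiv:2311.05398.

[8] K.L. Clarkson, Algorithms for polytope covering and approximation, in: WADS, 1993.

[9] V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, in: NeurIPS, 2016, arXiv:1608.04414.

[10] T. González, C. Guzmán, C. Paquette, Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems, 2024, arXiv:2403.02912.

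[11] N.L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, 1993, arXiv:1107.3806.

[12] A.J. Kleywegt, A. Shapiro, T. Homem-de-Mello, The sample average approximation method for stochastic discrete optimization, SIAM J. Optim. 12 (2002) 479–502.

[13] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[14] H. Liu, J. Tong, Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming, 2024, arXiv:2401.00664.

[15] K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory 32 (1986) 445–446.

[16] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19 (2008) 385–403.

[17] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. 19 (2009) 1574–1609.

[18] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, 1980–1981.

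[19] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: SODA, 2012.

[20] R.T. Rockafellar, R.J.-B. Wets, On the interchange of subdifferentiation and conditional expectation for convex functionals, Stochastics 7 (1982) 173–182.

[21] A. Shapiro, D. Dentcheva, A. Ruszczyński, Lectures on Stochastic Programming: Modeling and Theory, SIAM, 2009.

[22] A. Shapiro, T. Homem-de-Mello, J. Kim, Conditioning of convex piecewise linear stochastic programs, Math. Program. 94 (2002) 1–19.

[23] C. Swamy, D.B. Shmoys, Sampling-based approximation algorithms for multistage stochastic optimization, SIAM J. Comput. 41 (2012) 975–1004.

[24] J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.
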